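# Stone Age Networks Can Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked finite state machines model of Emek, Smula, and Wattenhofer, a node has a constant number of states and counts its neighbors only as none, one, or many. We ask how long it takes to count in spite of this. On every $n$-node graph, a node with $k$ marked neighbors can evaluate any finite-valued function of $k$ computable in $O(\log k)$ space, without error and with high probability in time $\mathrm{poly}(k,\log n)$, however large the degrees around it are. If nodes may revise their answers, then only ratios matter. A node whose numbers of red and blue neighbors differ by an $\varepsilon$ fraction settles on the majority color in time $\mathrm{poly}(1/\varepsilon,\log n)$ with high probability. Time $\Omega(1/\varepsilon)$ is necessary, and a protocol that never errs needs time linear in the smaller count.

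## 1 Introduction

The *networked finite state machines (nFSM)* model, or stone age model [11], describes networks of devices that are much weaker than computers. All nodes run one automaton of constant size. They sense their neighborhoods by the *one-two-many* principle: the neighbors that display a given letter are counted only up to a constant $b$. The name refers to Gordon's study of the Pirahã [15], which asked what people without exact number words can nevertheless do with quantities. We put the same question to the network. *How long does it take one-two-many nodes to find out how many?*

A test case is *local majority*. Every node is red or blue, and every node should determine which color is more frequent among its neighbors. This takes one round under message passing. An nFSM node can neither observe nor store the two numbers involved.

**Two Obstacles.** A node could reserve its neighbors and pair them off. However, a reserved neighbor cannot serve anyone else, so the time grows with the degrees of the neighbors, which may be polynomial in $n$.

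Alternatively, a node could listen to random samples of its neighborhood, which can be shared by everyone. It is then a finite automaton facing a biased coin, and its error stays bounded away from zero however long it listens [16]. Even if a clock changes its transition rule at every step, $T$ samples reveal only biases of at least $(\log T)^{-O(1)}$ [7]. In polylogarithmic time, this means a precision of $1/\mathrm{poly}(\log\log n)$.

**Results.** Both obstacles can be overcome on arbitrary graphs, with $b=2$ and no knowledge of the network.

We first construct a common clock that lets the nodes execute long instruction sequences in lockstep (Section 3). We then show that the one-two-many restriction can be lifted (Section 4). Consider a protocol whose nodes see exact counts and process them in space linear in their binary length. If it runs for $T$ rounds and queries counts of at most $k$, then an nFSM protocol simulates it without error, and with high probability in time $\mathrm{poly}(T,k,\log n)$. The degrees do not appear in this bound.

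For large counts we obtain a form of Weber's law, which says that the difficulty of telling two quantities apart depends on their ratio (Section 5). Suppose that a function of the counts does not change under relative perturbations smaller than $\varepsilon$, and that it is computable in linear space on floating point arguments. Then, with high probability, a node's answer is correct from time $\mathrm{poly}(1/\varepsilon,\log n)$ on. Here earlier answers may be wrong. In particular, local majority with margin $1/\mathrm{polylog}\,n$ takes polylogarithmic time.

Section 6 shows that time $\Omega(1/\varepsilon)$ is necessary, that large counts cannot be compared quickly without error, and that error-free counting needs $b\ge2$. Our exponents are large, and we do not determine the best ones. Nodes keep serving their neighbors after they have answered.

**Related Work.** The nFSM model has linear-space computational power on paths [11] and, given a designated node, on bounded-degree graphs [1]. Czerner et al. [10] characterize the properties of global label counts that related automata can decide, without time bounds. Gilbert and Newport [14] simulate logarithmic-space machines in single-hop beeping networks. See [6] for a recent account of the stone age literature, which concentrates on symmetry breaking.

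The closest work on counting neighbors uses nodes with growing memory. Casteigts et al. [8] compute degrees by beeps in $O(\Delta^2+\log n)$ rounds, where $\Delta$ is the maximum degree. Censor-Hillel et al. [9] approximate degrees in additive networks with polylogarithmic messages. We know of no earlier constant-state protocol for either of our tasks whose time is independent of the degrees.

We borrow several tools: Awerbuch's synchronizer [3], two-hop exclusive transmissions [8], unary counters spread over a population [2], maxima of geometric variables as size estimates [13], and Barrington's theorem [4].

## 2 Model

The network is a connected graph $G=(V,E)$ with $n$ nodes, and $N(v)$ is the neighborhood of $v$. Disconnected graphs can be treated component by component. Logarithms are binary.

**Execution.** An nFSM protocol has a finite state set, a finite alphabet $\Sigma$, and a bounding parameter $b$, none of which depends on $G$. Each node has one port per neighbor, holding the last letter received from it. In a step, the node counts the ports holding some letter, up to $b$, and makes a random transition. Steps and deliveries are asynchronous.

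By [11, Section 3], at the cost of a constant factor in time and with the same $b$, we may assume synchronous rounds and simultaneous queries of all letters. We take $b=2$. Thus, for every set of states, a node sees in each round whether none, one, or more of its neighbors are in that set.

**Outputs and Run-Time.** A *decision* is an output that is never changed. A *guess* is an output that may be revised. Throughout, $\Lambda\ge\max\{2,\log n\}$ is an arbitrary confidence parameter, unknown to the nodes. Our time bounds are polynomial in $\Lambda$ and hold with probability $1-2^{-\Lambda}$. They therefore give bounds both in expectation and with high probability.

**Counting Protocols.** A *counting protocol* is synchronous and has a finite state set $Q$. Each state $q$ has a query set $\lambda(q)\subseteq Q$. A node in state $q$ sees the vector $x$ of the exact numbers of its neighbors in the states of $\lambda(q)$, and moves to a uniformly random state of a nonempty set $\delta(q,x)$. We require $\delta$ to be computable in space linear in the binary length of $x$. The *load* of a step is the largest entry of $x$.

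**Margins.** Suppose that each node has one of a fixed number $r$ of colors, or none. Let $x_v\in\mathbb Z_{\ge0}^r$ count the neighbors of $v$ of each color. Define
$$d(x,y)=\max_p\frac{|x_p-y_p|}{\max\{x_p,y_p\}},$$
with $0/0=0$. The *margin* of a finite-valued function $\varphi$ at $x$ is the infimum of $d(x,y)$ over all $y$ with $\varphi(y)\ne\varphi(x)$, or $1$ if there is no such $y$. It is at least $1/(1+\max_p x_p)$.

We call $\varphi$ *simple* if it is computable in linear space when each argument is given as a pair of binary numbers $(j,i)$ standing for $j2^i$. The sign of $x_1-x_2$ is simple, and its margin is at least $|x_1-x_2|/(2\max\{x_1,x_2\})$.

**Picks.** Suppose that a node $z$ has $N\ge1$ neighbors, the *contenders*, that take orders only from $z$. To *pick* one, $z$ has them toss coins repeatedly. If exactly one gets heads, it is picked. If several do, those with tails drop out.

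Two given contenders stay in an unfinished pick for $t$ tosses with probability at most $2^{-t}$. Hence the pick is unfinished after $2t$ tosses with probability at most $(N^2+1)2^{-t}$.

**Probabilistic Bounds.** A sum $X$ of independent indicators with mean $\nu$ satisfies $\mathbb P(|X-\nu|\ge\eta\nu)\le2e^{-\eta^2\nu/3}$ for $\eta\le1$, and $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\nu$. A binomial variable with mean $\nu$ and success probability at most $1/2$ takes any given value with probability $O(1/\sqrt\nu)$.

## 3 A Common Clock

Aligned phases of unbounded length are identified in [11, Section 4] as a basic difficulty of the model. We obtain such phases, with a length that is guaranteed to grow near nodes of large degree.

Give each node a *memory* of constant size. An *instruction* is a randomized rule that updates the memory from its current value and the one-two-many counts of the neighbors' memories. A *program* uses finitely many instructions. For every power of two $m$ it specifies two instruction sequences, the *opening* and the *body*, that can be printed deterministically from $m$ in space $O(\log m)$. A *run* is an execution of the body by all nodes in lockstep.

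A program can contain loops of polynomial length in $m$. It can also toss a coin of bias $2^{-i}$, for $i=O(m)$, by $i$ fair tosses.

**Theorem 3.1.** *For every program and every sufficiently large constant $m_0$ that is a power of $16$, there are an nFSM protocol with $b=2$ and a constant $C$ as follows. The nodes pass through stages $m=m_0,16m_0,16^2m_0,\dots$, possibly staying in one forever.*

**(C1)** *A stage that is entered by some node is entered by all. In its* ideal execution*, each node starts from the memory with which it enters the stage, and the opening is followed by infinitely many runs, all with fresh coins. Each node actually performs a prefix of this execution that includes the opening and $m$ runs. If a node performs an instruction, then its neighbors perform the preceding one.*

**(C2)** *Fix a node $v$, a stage $M$, and integers $\rho,R\ge0$. With probability at least $1-2^{-\Lambda}$, one of the following holds by time $(M+\rho+R+\Lambda)^C$:*

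- *(a) $v$ has completed the opening and $M$ runs of stage $M$; or*
- *(b) $v$ has completed $R$ runs of some stage $m<M$, and all nodes within distance $\rho$ of $v$ have degree less than $m$.*

**Overview.** A node can use $w$ marked neighbors as an abacus. All abaci of one stage have the same size, so they generate the same instruction stream without any coordination. The stream is also used to build abaci of twice the size. We describe the protocol in synchronous *ticks*, treating picks as instantaneous, and convert ticks to rounds at the end.

**The Abacus.** Write $m=w^4$. Each stage has a nonempty set of *centers*. In the first stage, every node is a center and keeps the counters described next in its own state. In later stages, the centers are pairwise at distance greater than $2$, and each has exactly $w$ marked neighbors, its *beads*.

A counter with range $\{0,\dots,w\}$ is a subset of the beads. The center can test whether it is empty or full, and can change it by one with a pick. A constant number of such counters simulate an $O(\log m)$-space Turing machine with polynomial slowdown, by cutting its tape into blocks of $\log w$ bits [12].

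Each center generates the following stream: the opening, then $m$ runs, and then forever one run followed by one *search step*. The stream has one *slot* per counter operation. A slot in which nothing is printed holds an idle instruction. The opening, a run, and a search step each occupy $m^{O(1)}$ slots.

**Relaying the Stream.** A node enters the next stage one tick after a neighbor does. It may enter earlier by completing the recruitment described below, and in that case it is a center of the new stage.

Let $e(v)$ be the tick at which $v$ enters the current stage, with $e(v)=0$ in the first. Then $|e(u)-e(v)|\le1$ for adjacent nodes, and every non-center has a neighbor that entered one tick before it.

Node $v$ executes slot $i$ at tick $e(v)+4i$, unless it leaves the stage by then. It displays its stage number modulo $3$, the parity and instruction of its last slot, and its memory before and after that slot. When $v$ executes slot $i$, each neighbor has executed either $i-1$ or $i$ slots. If $v$ is not a center, then some neighbor has executed $i$. So $v$ sees both the instruction and its neighbors' memories after slot $i-1$, and it follows the ideal execution.

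Let $e'$ denote the entry ticks of the next stage. Tracing entries backward from $v$ leads to a new center $z$ with $e'(v)\ge e'(z)+\mathrm{dist}(v,z)$. If $z$ finished recruiting in slot $I$, then
$$e'(v)>e(z)+4I+\mathrm{dist}(v,z)\ge e(v)+4I.$$
Hence $v$ executes the first $I$ slots, which include the opening and $m$ runs. This establishes (C1).

**The Search.** For a power of two $t\ge2$, a *$t$-test* has $t$ steps. In each step, every participant that has not yet spoken speaks with probability $1/t$. A node *passes* if it hears a neighbor in every step.

A node with $D$ participating neighbors cannot pass if $D<t$. Each neighbor speaks in a given step with probability at least $1/(4t)$, so the node fails with probability at most $te^{-D/(4t)}$.

The search has its own registers, which are cleared on entering a stage. A search step has four parts.

1. All nodes take part in a $2w$-test.
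2. A node that passed and is not *closed* becomes a *candidate*. Then all nodes within distance $4$ of a candidate or of a closed node become closed.
3. Each candidate tosses a coin. A candidate with tails withdraws if a candidate within distance $2$ has heads.
4. A candidate *wins* if it has no candidate neighbor and none of its neighbors sees two candidates. A winner clears the old marks on its neighbors, recruits $2w$ beads by picks, and enters the next stage.

A winner has at least $2w$ neighbors because it passed the test. In the ideal execution of the stream, it remains a candidate forever, and no other candidate appears within distance $2$ of it. Hence winners are pairwise at distance greater than $2$, as the next stage requires.

**Lemma 3.2.** *Suppose that $u$ has degree at least $m$. With probability at least $1-2^{-\Lambda}$, the ideal execution has a winner within distance $O(\Lambda)$ of $u$ after $O(\Lambda)$ search steps.*

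*Proof.* Node $u$ passes each test with probability at least $1/2$, so we may assume that it passes one of the first $\Lambda+1$. It is then a candidate or closed. In either case, some node $c_0$ within distance $O(\Lambda)$ of $u$ has become a candidate.

Renumber the search steps so that $c_0$ becomes a candidate in step $1$. Let $c_t=c_{t-1}$ if $c_{t-1}$ survives step $t$. Otherwise, let $c_t$ be a candidate with heads that made it withdraw. Then $\mathrm{dist}(c_0,c_t)\le2t$.

If $c_t$ does not win in step $t$, then another candidate $c'$ lies within distance $2$ of it. Both are closed by step $\lceil(t+1)/2\rceil$, so they were already candidates then. They have therefore survived at least $t/2$ tosses together. Two candidates within distance $2$ both survive a toss only if their coins agree. A union bound over pairs gives probability at most $n^22^{-t/2}$, and we take $t=O(\Lambda)$. ∎

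**Accounting.** Suppose that a node within distance $\rho$ of $v$ has degree at least $m$. The winner from Lemma 3.2 leaves the stage at the latest when it finishes recruiting. Both $e$ and $e'$ change by at most $1$ along an edge, so $v$ leaves after $m+O(\Lambda+\rho)$ runs.

In any other stage $m<M$, node $v$ either leaves or satisfies (b) after $R$ runs. Apply Lemma 3.2 with $\Lambda+\log M+1$ in place of $\Lambda$ and sum over the stages. With probability at least $1-2^{-\Lambda-1}$, (a) or (b) holds after $(M+\rho+R+\Lambda)^{O(1)}$ ticks.

To implement ticks, we use the usual synchronizer [3, 11]. A node stores its tick number modulo $3$ and its previous state, and starts a tick once its neighbors have completed the preceding one. Picks are carried out in separate registers while the picking node delays its tick.

There are two copies of the bead and pick registers, used for alternate stages. By the time a winner clears a copy, all nodes within distance $2$ have left the stage that last used it. So a node takes orders from at most one neighbor on each copy.

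With probability at least $1-2^{-\Lambda-1}$, every pick in the first $t$ ticks takes $O(\Lambda+\log t)$ rounds. These ticks then take $O(t(\Lambda+\log t))$ rounds in total. This gives (C2) and completes the proof of Theorem 3.1.

## 4 Exact Counting

Our goal in this section is to simulate counting protocols. The main task is a procedure that, in stage $m$, counts up to $m$ at all nodes simultaneously. We assume that $m$ is large and put $\mu=m^3$. "Polynomial" means $m^{O(1)}$.

**Outline of the Key Ideas.** A node can count by calling its neighbors one at a time while the clock keeps the tally. Other nodes with the same neighbors can listen in. This is fast if a noticeable fraction of a node's competitors have exactly the same neighbors.

We split the counted nodes into classes so that this holds within each class for many nodes. A node cannot store the class counts in order to add them. It can, however, add them by Barrington's theorem, provided that it can obtain the same counts again and again.

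The difficulty is that the classes must then stay fixed, although their members cannot store their class names. We store the names implicitly, as numbers of marked neighbors, and count those whenever a name is needed.

**Readings.** Let $S$ be a set of *speakers* and $L$ a set of *listeners*, both marked in memory. A node may play both roles, using separate registers. The *trace* of a listener $v$ is $N(v)\cap S$. The *audience* of a speaker $u$ is $N(u)\cap L$.

A procedure *reads* a quantity $f(v)$ if the clock goes through candidate values, possibly many times, and $v$ can be *notified* only when the current candidate is $f(v)$. This must hold in every execution, whether or not the hypotheses of our success bounds are met. The reading *succeeds* at $v$ if $v$ is notified at least once. A notified node can record any bounded function of $f(v)$ that the clock computes.

Picks inside a procedure are cut off after $4m$ tosses. When $n\le2^{m/2}$, we call an event *negligible* if its probability is at most $nm^{O(1)}2^{-m}$. This is at most $2^{-m/3}$, and a polynomial union of negligible events is negligible.

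**Roll Calls.** Given a listener $v$, let $A(v)$ be the set of listeners whose traces meet that of $v$. We call $v$ *$K$-popular* if its trace is empty, or if

- its trace has at most $K$ elements;
- $|A(v)|\le2^m$; and
- at least $|A(v)|/K$ listeners, counting $v$, have the same trace as $v$.

In particular, $v$ is $K$-popular if its trace and $A(v)$ both have at most $K\le2^m$ elements.

**Lemma 4.1.** *For every polynomial $K$, there is a procedure that reads the trace sizes and succeeds at each $K$-popular listener with probability at least $1-2^{-m}$.*

*Proof.* For every candidate $j\le K$ and every $i\le m+2$, repeat the following $16Km$ times.

Each listener becomes a *caller* with probability $2^{-i}$. A caller is *alone* if none of its speakers sees two callers. In each of $j$ steps, every caller that is alone picks one of its speakers that has not yet spoken, and that speaker speaks. A listener is notified if exactly one of its speakers spoke in each step and all its speakers have spoken. No speaker speaks twice, so a notification is always correct.

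Let $v$ be $K$-popular. An empty trace is recognized at $j=0$. Otherwise, let $j$ be the trace size, and choose $i$ with $2|A(v)|\le2^i<4|A(v)|$. With probability at least $1/(8K)$, the set $A(v)$ contains exactly one caller and this caller has the same trace as $v$. It is then alone. All its picks finish with probability at least $1/2$, in which case $v$ is notified. All repetitions fail with probability at most $e^{-m}$. ∎

**Adding Without Memory.** We use the following consequence of Barrington's theorem [4], in its uniform version [5], and of the fact that counting is in uniform $\mathrm{NC}^1$.

Given $N$ and $j$, one can print in space $O(\log N)$ a list of $N^{O(1)}$ triples $(i,\alpha_0,\alpha_1)$, where $\alpha_0,\alpha_1$ are permutations of five elements. For every $y\in\{0,1\}^N$, the ordered product of the permutations $\alpha_{y_i}$ is a $5$-cycle if $\sum_i y_i=j$, and is the identity otherwise.

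**Lemma 4.2.** *Suppose that the speakers have fixed labels, with a procedure that reads labels in $\{0,\dots,K\}$ for a polynomial $K$. Suppose that a second procedure reads the trace sizes on a marked set of speakers, and may be told their label. Then the trace sizes on $S$ can be read with $(Km)^{O(1)}$ calls to these procedures, where the exponent is absolute. The reading succeeds at $v$ if its trace has size at most $\mu$, all label readings succeed at its speakers, and all calls of the second procedure succeed at $v$.*

*Proof.* For $0\le\ell\le K$ and $1\le t\le\mu+1$, let $y_{\ell,t}(v)=1$ if $v$ has at least $t$ speakers with label $\ell$, and $0$ otherwise. For every candidate $j\le\mu$, the clock goes through the list of triples for $\sum y_{\ell,t}=j$. Each listener maintains the product, which takes constant memory.

To obtain $y_{\ell,t}$, the speakers read their labels, and those that find $\ell$ mark themselves. The listeners then read their trace sizes on the marked set. A listener gives up if its own reading fails or if one of its speakers reports a failed reading. It is notified if it has not given up and its product is a $5$-cycle.

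A listener that does not give up has only speakers with labels in range, and it has used the true bits $y_{\ell,t}(v)$. Their sum equals $j\le\mu$ exactly when its trace has size $j$. ∎

**Speakers of One Scale.** We next find suitable labels when a common bound on the audiences is known to the clock.

**Lemma 4.3.** *Let $H\ge m$ be a polynomial power of two, and let $\Delta=2^{O(m)}$ be a power of two. There is a procedure that reads the trace sizes, with the following guarantee. Suppose that $n\le2^{m/2}$, all traces have size at most $\mu$, and all audiences have size at most $\Delta$. Then there is a random set $F\subseteq L$ with*
$$\mathbb E|F|=O(\mu|S|\Delta/H)$$
*such that, outside a negligible event, the reading succeeds on $L\setminus F$.*

*Proof.* Put $K=6\mu H^3$. If $\Delta\le2H^3$, then all listeners are $K$-popular and Lemma 4.1 applies.

Otherwise, put each listener into a set $U$ with probability $H^3/\Delta$. Let the label of a speaker $u$ be $|N(u)\cap U|$. Outside a negligible event, all labels are at most $6H^3$. The speakers read their labels by a roll call with the roles reversed, in which $U$ speaks and $S$ listens. All nodes of $S$ are $K$-popular in this roll call.

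Apply Lemma 4.2, with a roll call as the second procedure. It remains to find a set $F$ outside which every listener is $K$-popular with respect to every label class.

Call a speaker $u'$ *close* to $u$ if the symmetric difference of their audiences has size at most $\Delta/H$. Let $\Gamma(u)$ be the set of speakers that are close to $u$ and have its label. A listener of $u$ is *regular at $u$* if its trace on the label class of $u$ is exactly $\Gamma(u)$.

We claim that the expected number of listeners of $u$ that are not regular at $u$ is $O(\mu\Delta/H)$. This is clear if the audience of $u$ has size at most $2\Delta/H$, so assume that it is larger. An irregular listener either misses a close speaker, or has a speaker $u'$ that is not close to $u$ but has the same label.

- Every close speaker shares more than half of the audience of $u$. Since traces have size at most $\mu$, there are at most $2\mu$ close speakers. Hence at most $2\mu\Delta/H$ listeners of $u$ miss one.
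- If $u'$ is not close to $u$, then one of the two has more than $\Delta/(2H)$ listeners that the other lacks. Their contribution to its label is binomial with mean at least $H^2/2$, and is independent of all other contributions. So the labels agree with probability $O(1/H)$. There are at most $\mu\Delta$ pairs of a listener of $u$ and a speaker $u'$ of that listener.

This proves the claim.

For each $u$, put its irregular listeners into $F$. If fewer than $\Delta/H$ listeners are regular at $u$, put those into $F$ as well. This gives the stated bound on $\mathbb E|F|$.

Let $v\notin F$ have a speaker $u$. Its trace on the class of $u$ is $\Gamma(u)$. At least $\Delta/H$ listeners have this trace, and at most $\mu\Delta$ have a trace that meets it. Hence $v$ is $\mu H$-popular for this class. ∎

**Storing the Scales.** Audience sizes may differ widely. We therefore give each speaker a readable upper bound on its audience, such that the sum of these bounds is not too large. Call a listener *hard* if one of its speakers has an audience larger than $m^{10}$.

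**Lemma 4.4.** *For each $i\le m$ with $2^i>m^9$, there is a procedure that marks a set $L'\subseteq L$ and fixes a readable* scale *$\sigma(u)\in\{0,\dots,2m\}$ for each $u$ in the set $S'$ of speakers adjacent to $L'$.*

*Suppose that $n\le2^{m/2}$, all traces have size at most $\mu$, and at least half of the listeners are hard. Then readings of the scales fail with negligible probability. Moreover, for some $i$ there is an event $\mathcal G$ with negligible complement such that:*

1. *$\mathbb E|L'|\ge|L|/(10m^4)$;*
2. *on $\mathcal G$, every $u\in S'$ has at most $m^{10}2^{\sigma(u)}$ listeners in $L'$; and*
3. *$\mathbb E\big[\mathbf 1_{\mathcal G}\sum_{u\in S'}2^{\sigma(u)}\big]=O(m^{13})\,|L|$.*

*Proof.* The procedure has three steps.

*Ranks.* For $h=1,\dots,m$, draw $m$ independent samples of $L$ at rate $2^{-h}$. The *rank* of a speaker is the first $h$ for which some sample misses its audience, or $\infty$ if there is none. A speaker of rank $h$ is *low* if $2^h\le m^9$. Each speaker stores only whether it is low and how its rank compares with $i$. Let $L_i$ consist of the listeners for which the least rank of a speaker that is not low equals $i$.

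*Keepers.* Each speaker of rank $i$ becomes a *keeper* with probability $1/\mu$. A listener in $L_i$ with exactly one keeper neighbor joins that keeper's *flock*. Each keeper $z$ picks $m$ distinct members of its flock, one by one. It tosses a coin at each pick, and puts a tally mark on the picked member if all its tosses so far were heads.

If the picks cannot be completed, $z$ resigns, and its flock and marks are discarded. Let $L'$ be the union of the remaining flocks. The tallies $g(z)$ of the remaining keepers are independent, with $\mathbb P(g(z)\ge t)=2^{-t}$ for $0\le t\le m$.

*Relays.* Each member of $L'$ becomes a *relay* with probability $m^9/2^i$. Low speakers have scale $0$. For any other $u\in S'$, let
$$\sigma(u)=i+\max\{g(z): z\text{ is the keeper of a relay adjacent to }u\},$$
where the maximum of the empty set is $0$.

We first show how to read the scales. The tally marks of different keepers are disjoint, and each is adjacent to only one keeper. So the keepers can read their tallies by a roll call in which all of them are $m$-popular. For each candidate $j$, a keeper reports whether its tally is below, equal to, or above $j$, or that its reading failed. Its relays repeat the report. A speaker that hears no failure can tell whether $\sigma(u)=i+j$. A low speaker knows its scale.

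For the analysis, consider a speaker whose audience in $L$ has size $D\ge1$. A sample at rate $2^{-h}$ misses it with probability at least $1/2$ if $2^h\ge2D$, and with probability at most $e^{-m}$ if $D\ge m2^h$. So, outside a negligible event, every such speaker of rank $h$ satisfies
$$2^h/4\le D\le m2^h. \tag{1}$$
There are at most $\mu|L|$ speaker–listener pairs. Under (1), it follows that
$$\#\{\text{speakers of rank at least }i\}\le4\mu|L|/2^i. \tag{2}$$

*Claim 1.* Under (1), each hard listener belongs to one of the sets $L_i$. The distribution of the ranks does not depend on $i$, so $\mathbb E|L_i|\ge|L|/(3m)$ for some $i$. Fix this $i$.

A member of $L_i$ joins a flock with probability at least $1/(3\mu)$. Outside a negligible event, only keepers with fewer than $m$ members resign. By (2), this discards at most $4m\mu|L|/m^9=4|L|/m^5$ listeners. Claim 1 follows, since $1/(9m^4)-4/m^5$ exceeds $1/(10m^4)$ by more than a negligible amount.

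*Claim 2.* For low speakers this follows from (1). Let $u$ be another speaker, with $D'$ listeners in $L'$. We may assume that $D'>m^32^i$.

By (1), each flock has at most $m2^i$ members. Outside a negligible event, each flock has at most $6m^{10}$ relays, and $u$ is adjacent to at least $D'm^9/2^{i+1}$ relays. These relays belong to $J\ge D'/(12m2^i)\ge m$ distinct keepers.

The largest of their tallies is at least $\lfloor\log(J/m)\rfloor$, except with probability $e^{-m}$. Hence $2^{\sigma(u)}\ge D'/(24m^2)$. Let $\mathcal G$ be the event that (1) and these bounds hold for all speakers.

*Claim 3.* Condition on ranks satisfying (1) and on $L'$. The low speakers contribute at most $\mu|L|$. Every other $u\in S'$ has rank at least $i$. Bounding the maximum by a sum and using $\mathbb E\,2^{g(z)}\le m+1$ gives
$$\mathbb E\,2^{\sigma(u)}\le2^i+m^9(m+1)\,|N(u)\cap L'|.$$
By (2), the first terms add up to at most $4\mu|L|$. The second terms add up to at most $m^9(m+1)\mu|L|$. ∎

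**The Procedure.** We can now count at all nodes.

**Proposition 4.5.** *There is a procedure $\mathtt{Count}$ that, given a marked set $S$, reads $|N(v)\cap S|$ at every node $v$.*

1. *If $n\le2^{m/2}$, then with probability at least $1-2^{-m/3}$ it succeeds at all nodes whose count is at most $m$.*
2. *For every $n$, it succeeds at $v$ with probability at least $1-2^{-m}$ if $v$ and all its neighbors have degree less than $m$.*

*Proof.* Run a $2m$-test with participants $S$, and let $L$ be the set of nodes that do not pass. This set contains every node whose count is at most $m$. Except with probability $2nm\,e^{-m^2/8}$, all its members have count at most $\mu$. In the proof of part 1 we assume that this is so.

Next, perform $m^6$ *phases*. Notified listeners leave $L$ at the end of a phase. A phase begins with a roll call with $K=m^{13}$. Then, for each admissible $i$, it applies Lemma 4.4 and reads the trace sizes for $(S',L')$ by Lemma 4.2. The scales serve as labels. The class of scale $\sigma$ is handled by Lemma 4.3 with $\Delta=m^{10}2^\sigma$ and a fresh sample in every call.

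There are $2m+1$ possible scales, so Lemma 4.2 makes at most $m^{c}$ calls, for an absolute integer $c$ that does not depend on $H$. We set $H=m^{c+31}$.

We claim that a phase notifies at least $m^{-5}|L|$ listeners in expectation. A listener that is not hard is $m^{13}$-popular, so the first roll call suffices if these form at least half of $L$.

Otherwise, take the $i$ given by Lemma 4.4. Outside a negligible event, all of $L'$ is notified except for the sets $F$ of the calls to Lemma 4.3. On $\mathcal G$, these sets have expected total size at most
$$m^c\cdot O(\mu m^{10}/H)\cdot O(m^{13})\,|L|=O(m^{-5})\,|L|.$$
Since $\mathbb E|L'|\ge|L|/(10m^4)$, the claim follows.

After all phases, $\mathbb E|L|\le ne^{-m}$, which proves part 1. In part 2, node $v$ is $m^2$-popular in the first roll call.

The procedures are nested to constant depth. Each uses constant memory at a node and $O(\log m)$ space in the clock, where sampling rates and $\Delta$ are represented by their logarithms. Hence $\mathtt{Count}$ can be part of a program. ∎

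**The Simulation.** Let $\Pi$ be a counting protocol. Fix its coin tosses, which are independent of those used for counting. Each node stores its current and previous $\Pi$-states and the number $t$ of rounds it has completed, modulo $3$. It is *ready* if no neighbor has completed only $t-1$ rounds. Only ready nodes advance, so the round numbers of neighbors differ by at most one.

Let $S_{a,p}$ be the set of nodes whose current or previous state is $p$ and belongs to a round congruent to $a$ modulo $3$. For a ready node with $t\equiv a$, the neighbors in $S_{a,p}$ are exactly those whose state after round $t$ is $p$.

Our program has an empty opening. Its body clears all other registers, and then goes through all residues $a$, states $q$, and vectors $x\in\{0,\dots,m\}^{\lambda(q)}$. For each $p\in\lambda(q)$, it calls $\mathtt{Count}$ on $S_{a,p}$. A ready node with residue $a$ and state $q$ records $\delta(q,x)$ if it is notified of $x_p$ for every $p$. In the last instruction of the body, each node with a record performs its step of $\Pi$.

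Readings never err, so every performed step is correct. By (C1), if a node advances in some run, then its neighbors complete all earlier runs. The invariant on round numbers therefore also holds for the memories with which the nodes enter the next stage.

Fix $v$, $T$, and $k$. Suppose that step $t$ of node $u$ has load at most $k$ whenever $t+\mathrm{dist}(u,v)\le T$. Let $M$ be the first stage that is at least $T+k+c'\Lambda$, for a large constant $c'$.

Except with probability $M^{O(1)}2^{-M/3}\le2^{-\Lambda-2}$, all calls in the first $T$ runs of stage $M$ succeed wherever the count is at most $M$. By induction on $t$, after $t$ such runs every node within distance $T-t$ of $v$ has completed at least $t$ rounds. So $v$ has completed $T$ rounds after $T$ runs.

Now consider a stage $m<M$ such that all nodes within distance $T$ of $v$ have degree less than $m$. By part 2 of Proposition 4.5, a ready node within distance $T-1$ of $v$ advances in each run with probability at least $1-|Q|2^{-m}\ge1/2$. The same induction works with blocks of $O(\Lambda+\log M)$ runs in place of single runs. So $v$ completes $T$ rounds within $R=O(T(\Lambda+\log M))$ runs, except with probability $2^{-\Lambda-2}/M$.

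Applying (C2) with $\rho=T$ and confidence parameter $\Lambda+1$ gives our first main result.

**Theorem 4.6.** *Every counting protocol $\Pi$ is simulated without error by an nFSM protocol with $b=2$, and there is a constant $C$ for which the following holds on every graph. Fix the coin tosses of $\Pi$, and suppose that step $t$ of node $u$ has load at most $k$ whenever $t+\mathrm{dist}(u,v)\le T$. Then, with probability at least $1-2^{-\Lambda}$, node $v$ completes $T$ simulated rounds by time $(T+k+\Lambda)^C$.*

Taking $T=1$ gives a bound that depends only on the node's own counts.

**Corollary 4.7.** *Let $\varphi$ be a finite-valued function computable in space linear in the binary length of its arguments. There is an nFSM protocol with $b=2$ in which a node $v$ can decide only $\varphi(x_v)$. With probability at least $1-2^{-\Lambda}$, it does so by time $(k_v+\Lambda)^{O(1)}$, where $k_v$ is its number of colored neighbors.*

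## 5 Weber's Law

We now evaluate a simple function $\varphi$ on counts of any size. The idea is to sample each color until the count is small, and then to count the sample exactly.

**The Protocol.** Two protocols run side by side. The first is that of Corollary 4.7. Once it decides at a node, its decision is that node's guess forever. Until then, the guess comes from a program with an idle body and the following opening.

Clear all records. For each $(i_1,\dots,i_r)\in\{0,\dots,m\}^r$, every node of color $p$ joins a sample $S_p$ with probability $2^{-i_p}$. The clock then goes through all $(j_1,\dots,j_r)\in\{0,\dots,m\}^r$ such that, for every $p$, either $i_p=0$ or $j_p\ge m/8$. For each such vector, it calls $\mathtt{Count}$ on every $S_p$. A node that is notified of $j_p$ for every $p$ records
$$\varphi(j_12^{i_1},\dots,j_r2^{i_r}).$$
The clock can compute this value in space $O(\log m)$ because $\varphi$ is simple. At the end of the opening, a node adopts its last record, if any, as its guess.

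**Accuracy.** Fix $v$, write $x=x_v$, and let $\varepsilon$ be the margin of $\varphi$ at $x$.

**Lemma 5.1.** *If $n\le2^{m/2}$, then the opening of stage $m$ gives $v$ the guess $\varphi(x)$, except with probability $m^{O(1)}e^{-\Omega(\varepsilon^2m)}$.*

*Proof.* Consider a sample with $i_p\ge1$. Let $X=|N(v)\cap S_p|$, with mean $\nu=x_p2^{-i_p}$. If $\nu<m/48$, then $X\ge m/8$ has probability at most $2^{-m/8}$. Otherwise, $|X-\nu|>\varepsilon\nu/2$ has probability $O(e^{-\Omega(\varepsilon^2m)})$.

Exclude these events for all samples. Readings never err, and samples with $i_p=0$ are exact. So every record of $v$ is $\varphi(y)$ for some $y$ with $d(x,y)\le\varepsilon/2$, and hence equals $\varphi(x)$.

It remains to show that there is a record. Take $i_p=0$ if $x_p\le m$. Otherwise, choose $i_p$ so that $m/4<\nu\le m/2$. Then $m/8\le X\le m$, except with probability $e^{-\Omega(m)}$. For these samples, Proposition 4.5 gives all the required notifications, except with probability $r2^{-m/3}$. ∎

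**Run-Time.** Let $M$ be the first stage that is at least $(c'\Lambda/\varepsilon)^3$, for a large constant $c'$. For $m\ge M$ we have $\varepsilon^2m\ge c'\Lambda m^{1/3}$. The error probabilities of Lemma 5.1 over all stages $m\ge M$ therefore add up to at most $2^{-\Lambda-1}$.

If $v$ has degree less than $M$, then the first protocol decides at $v$ by time $(M+\Lambda)^{O(1)}$ with the required probability. Otherwise, alternative (b) of (C2) is impossible with $\rho=0$. So $v$ completes the opening of stage $M$ by time $(M+\Lambda)^{O(1)}$, except with probability $2^{-\Lambda-1}$. From then on its guess is correct, unless one of the errors above occurs.

**Theorem 5.2.** *For every simple function $\varphi$, there are an nFSM protocol with $b=2$ and a constant $C$ for which the following holds on every graph. Let $\varepsilon$ be the margin of $\varphi$ at $x_v$. With probability at least $1-2^{-\Lambda}$, the guess of $v$ equals $\varphi(x_v)$ at all times from $(\Lambda/\varepsilon)^C$ on.*

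## 6 Limitations

The following two lemmas apply to every nFSM protocol, with any alphabet $\Sigma$ and bounding parameter $b$. Let $G_x$ be the star with an uncolored center and $x_p$ leaves of color $p$. We use the schedule in which all steps take one time unit and all deliveries take half a unit.

Order the leaves arbitrarily. Call a leaf *visible* if, in one of the first $T$ steps, it is among the first $b$ leaves whose ports at the center hold its letter. At most $b|\Sigma|T$ leaves are visible.

Leaves see only the center. By induction on the steps, deleting invisible leaves does not change the first $T$ steps of the center. Neither does adding copies of an invisible leaf that repeat its coin tosses.

**Lemma 6.1.** *The distributions of the center's first $T$ steps on $G_x$ and $G_y$ are within total variation distance $2b|\Sigma|T\cdot d(x,y)$.*

*Proof.* Let $z$ be the coordinatewise maximum of $x$ and $y$. Run the protocol on $G_z$. Independently of all coin tosses, delete a uniformly random set of $z_p-x_p$ leaves of each color $p$. Rerunning with the same coins gives an execution on $G_x$ with the correct distribution.

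Each leaf is deleted with probability at most $d(x,y)$. So a visible leaf is deleted with probability at most $b|\Sigma|T\cdot d(x,y)$. The same holds for $y$, and the triangle inequality completes the proof. ∎

Thus, if $\varphi(x)\ne\varphi(y)$, then a guess that is correct with probability $2/3$ on both stars takes time $\Omega(1/d(x,y))$. The dependence on the margin in Theorem 5.2 is therefore optimal up to the exponent.

**Lemma 6.2.** *Suppose that a protocol never makes a wrong decision about $\varphi$, and that the center of $G_x$ decides within $T$ steps with positive probability. Let $p$ be a color. If $x_p>b|\Sigma|T$, or if $b=1$ and $x_p\ge1$, then increasing $x_p$ does not change $\varphi(x)$.*

*Proof.* Fix an execution in which the center decides. In the first case, some leaf of color $p$ is invisible, and we choose it. In the second case, we choose any leaf of color $p$. Adding copies of the chosen leaf with the same coin tosses leaves all truncated counts unchanged. The resulting execution on the larger star has positive probability and produces the same decision. ∎

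Error-free local majority therefore takes time $\Omega(\min\{x_1,x_2\})$, and error-free parity of a count $k$ takes time $\Omega(k)$. With $b=1$, no error-free protocol distinguishes one neighbor from two. Hence Corollary 4.7 has the least possible bounding parameter, and its dependence on the count is optimal up to the exponent.
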